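# Bayesian Optimization under Contextual Uncertainty without Continuity: Regret Rates for Bounded Monotone Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization under contextual uncertainty (BOCU), an uncertainty objective scores a decision by its function values across contexts. General regret analyses require this score to be continuous. We show that boundedness and monotonicity suffice. Suppose there are finitely many contexts, each with probability bounded away from zero, and the reproducing kernel Hilbert space of the prior contains a function that is at least 1 everywhere. For every fixed, bounded, monotone objective on a finite decision set, one algorithm has Bayesian regret $\tilde{\mathcal O}(\min\{\gamma_T\sqrt T,\gamma_T^{2/5}T^{3/5}\})$, where $\gamma_T$ is the maximum information gain. For the squared exponential kernel we obtain $\tilde{\mathcal O}(\sqrt T)$ on compact decision sets, where Thompson sampling can have linear regret. Both regimes of the bound are optimal up to logarithms in the worst case over objectives and kernels of rank $d$. If the objective may change over time, the worst-case rate becomes $d^{1/3}T^{2/3}$ up to logarithms.

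## 1 Introduction

Bayesian optimization (BO) seeks good inputs to an unknown function from few noisy evaluations. Often the learner picks only part of the input, the decision, and the environment then draws the rest, the context. An *uncertainty objective* says how a decision's outcomes in different contexts are to be weighed. Tay et al. (2024) named this setting BO under contextual uncertainty (BOCU). They expressed many objectives through a distributionally robust value and its derivative, and analyzed Thompson sampling for the total variation distance. They observed that frameworks allowing arbitrary objectives seem too broad for regret analysis, and asked how general a theoretically interesting framework can be.

This paper answers the question for the most basic requirement on an objective: better outcomes should not lower the score. Such *monotone* objectives can jump anywhere. They include threshold probabilities, hard chance constraints, and robust satisficing with one aspiration level for all decisions, which the framework of Tay et al. cannot express. Our results assume bounded objectives, finitely many contexts of positive probability, and a prior that can be shifted upwards (Definition 3.2).

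1. Thompson sampling has linear Bayesian regret for a one-dimensional monotone objective (Proposition 3.1).
2. A different algorithm has regret $\tilde{\mathcal O}(\min\{\gamma_T\sqrt T,\gamma_T^{2/5}T^{3/5}\})$ for every fixed monotone objective on a finite decision set (Theorem 4.1). On compact subsets of $\mathbb R^m$ it attains $\tilde{\mathcal O}(\sqrt T)$ for the squared exponential kernel and $\tilde{\mathcal O}(T^{(\nu+m)/(2\nu+m)})$ for Matérn kernels (Theorem 4.2).
3. In the worst case over kernels of rank $d$, no algorithm improves on $\min\{d\sqrt T,d^{2/5}T^{3/5}\}$ by more than a logarithm (Theorem 5.1). Lipschitz objectives admit $\tilde{\mathcal O}(\sqrt{dT})$, so this determines the cost of dropping continuity.
4. For time-varying objectives the worst-case rate is $d^{1/3}T^{2/3}$ up to logarithms. Thompson sampling with a safety margin attains it (Theorem 5.2).

**Related work.** Beland & Nair (2017), Cakmak et al. (2020) and Astudillo & Frazier (2019) allow general objectives but give no regret rates. Kirschner et al. (2020) and Tay et al. (2024) bound the regret of particular Lipschitz objectives. The closest general theory is that of Inatsu (2025), which assumes that narrow confidence intervals for the function give narrow intervals for the objective. Jumps violate this assumption.

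Particular discontinuous objectives have been studied under relaxed criteria. Iwazaki et al. (2020) bound the regret in excess of a fixed tolerance for threshold probabilities. Inatsu et al. (2022) solve chance-constrained problems to a prescribed accuracy. Xu et al. (2023) charge a violated constraint by the size of the violation, and Saday et al. (2023) measure robust satisficing by shortfalls in reward. We compare with the exact optimum and charge every jump in full.

We borrow phased elimination (Li & Scarlett, 2022), designs weighted by regret (Lattimore & Szepesvári, 2017; Wagenmaker et al., 2021), and independent sequences (Russo & Van Roy, 2013). The idea that randomness spreads out discontinuities also underlies dispersion (Balcan et al., 2018). The main new step, Lemma A.4, shows that decisions near a jump can on average be measured through cheap decisions away from it. Its double counting is in the spirit of the recurrence theorem of Kac (1947).

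## 2 Preliminaries

Let $\mathcal X$ be the decision set and $\mathcal C$ a set of $n$ contexts. The function $f:\mathcal X\times\mathcal C\to\mathbb R$ is drawn from a centered Gaussian process (GP) whose kernel satisfies $k(z,z)=1$. Its reproducing kernel Hilbert space is $\mathcal H_k$, with norm $\|\cdot\|_k$. We write $\mathbf f(x):=(f(x,c))_{c\in\mathcal C}\in\mathbb R^n$, and likewise for other functions.

At iteration $t\le T$, where $T\ge2$, the learner selects $x_t$. A context $c_t\sim\mathbf p_t^*$ is drawn independently and revealed, along with $f(x_t,c_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The distributions $\mathbf p^*_t$ are fixed and unknown. As in Tay et al. (2024), their entries are at least $p_{\min}>0$. Our algorithms use this lower bound.

An uncertainty objective is a known Borel map $G:\mathcal X\times\mathbb R^n\to[0,1]$. The score $g(x):=G(x,\mathbf f(x))$ is never observed, and

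$$\mathrm{BayesRegret}(T):=\sum_{t=1}^T\mathbb E\Big[\sup_x g(x)-g(x_t)\Big].$$

The maximum information gain is $\gamma_T:=\max\frac12\ln\det(\mathbf I+\sigma^{-2}\mathbf K_T)$, taken over kernel matrices of $T$ inputs with repetition allowed. The notation $\tilde{\mathcal O}$ hides logarithms of $T$ and, for finite $\mathcal X$, of $|\mathcal X|$. It treats $\sigma,n,p_{\min}$ and the constant $A$ below as fixed.

## 3 A General Framework without Continuity

Some restriction on $G$ is needed. Take $\mathcal X=[0,1]$, one context, the squared exponential kernel and $G(x,y)=\mathbb 1[y=0]$. The optimum is 1 with positive probability, yet every algorithm scores 0 almost surely.

Call $G$ *monotone* if $\mathbf y\preceq\mathbf y'$ implies $G(x,\mathbf y)\le G(x,\mathbf y')$. Even this class defeats Thompson sampling, which draws $\tilde f_t$ from the posterior and maximizes $G(x,\tilde{\mathbf f}_t(x))$. All proofs are in Appendix A.

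**Proposition 3.1.** *Let $\mathcal X=[0,1]$, $n=1$ and $G(x,y)=x\,\mathbb 1[y\ge0]$, with a squared exponential or Matérn kernel. Thompson sampling has*

$$\mathrm{BayesRegret}(T)\ge\tfrac T4\,\mathbb P\big(f(\tfrac12)>0>f(1)\big)^2=\Omega(T).$$

The sampled optimum sits on a jump of the sampled objective. However accurate the sample is, it often lands on the wrong side of the true jump.

### 3.1 General Uncertainty Objective

We only need that an estimation error can be offset by a shift in one fixed direction.

**Definition 3.2.** Let $0\ne h\in\mathcal H_k$ and $\lambda\ge0$. The objective $G$ is *$(h,\lambda)$-monotone* if, for all $x$, $\mathbf y$, $s\ge0$ and $\|\boldsymbol\zeta\|_\infty\le s$,

$$G(x,\mathbf y+s\mathbf h(x)+\boldsymbol\zeta)\ge G(x,\mathbf y)-\lambda s.\tag{1}$$

We set $A:=(1+\|h\|_k)(1+\lambda)$.

A monotone objective is $(h,0)$-monotone for every $h\ge1$ in $\mathcal H_k$. For squared exponential and Matérn kernels on compact sets, $h=k(\cdot,z_0)/\min_zk(z,z_0)$ is such a function.

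The class is larger than the monotone objectives. An objective that is $L$-Lipschitz in $\|\cdot\|_\infty$ satisfies Equation 1 with $\lambda=L(1+\|h\|_\infty)$. Products, minima and convex combinations of two objectives with the same $h$ satisfy it with $\lambda_1+\lambda_2$. Table 1 gives examples.

Table 1: Objectives in the framework, where $\mathcal U_\epsilon$ is any uncertainty set of distributions. Unbounded objectives are clipped and rescaled to $[0,1]$, and regret refers to the clipped version.

| Objective | Expression | Reason |
|---|---|---|
| Distributionally robust value | $v(\mathbf y,\epsilon):=\inf_{\mathbf q\in\mathcal U_\epsilon}\mathbf q^\top\mathbf y$ | monotone |
| Robust threshold probability | $P(\mathbf y):=\inf_{\mathbf q\in\mathcal U_\epsilon}\sum_iq_i\mathbb 1[y_i\ge\tau]$ | monotone |
| Robust satisficing, common $\tau$ | $\sup\{a\le0:\forall\epsilon,\ v(\mathbf y,\epsilon)\ge\tau+a\epsilon\}$ | monotone |
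| Objective of Tay et al., total variation | weighted sum of $v$ and $\partial_\epsilon^+v$ | Lipschitz, by their Lemma A.11 |
| Any such $G$ with a hard chance constraint | $G(x,\mathbf y)\,\mathbb 1[P(\mathbf y)\ge1-\alpha]$ | product |

Define the *profile* of a decision and the *optimal profile* by

$$F_x(s):=G(x,\mathbf f(x)+s\mathbf h(x))+\lambda s,\qquad M(s):=\sup_xF_x(s).$$

Then $F_x(0)=g(x)$. Both functions are nondecreasing, and $M(s')-M(s)\le1+\lambda(s'-s)$ for $s\le s'$. Let $\hat F_x$ be the profile computed from an estimate with $\|\hat{\mathbf f}(x)-\mathbf f(x)\|_\infty\le\eta$. Equation 1 gives

$$F_x(s-\eta)\le\hat F_x(s)\le F_x(s+\eta)\qquad\text{for all }s.\tag{2}$$

So a small error can change a score by 1, but it moves a profile only slightly sideways.

## 4 A General Algorithm

Let $\mathcal X$ be finite, and put

$$\beta:=2\ln(n|\mathcal X|T^2),\qquad\omega:=\frac{2+\ln n}{p_{\min}},\qquad b:=(1+\sigma^2)\beta\omega,\qquad\Gamma:=\lfloor3\gamma_T\rfloor+1.$$

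A *sweep* of $x$ plays $x$ until every context has appeared. It outlasts $t$ iterations with probability at most $n(1-p_{\min})^t$, so its mean length is at most $\omega$.

A *design* $D$ is a finite multiset of decisions. Let $\sigma_D^2$ be the posterior variance given one observation at $(x',c')$ for each element $x'$ of $D$ and each $c'\in\mathcal C$. We say that $D$ *$\eta$-resolves* $x$ if $\max_c\sigma_D^2(x,c)\le\eta^2/\beta$, and that it resolves a set if it resolves every member.

Given prices $\kappa:\mathcal X\to[0,1]$, let $\kappa(D):=\sum_{x\in D}\kappa(x)$. A cheapest resolving design exists, because an upward closed subset of $\mathbb N^{\mathcal X}$ has finitely many minimal elements.

**Algorithm 1** PE-BOCU (priced elimination)

Set $\mathcal X_0:=\mathcal X$ and $\kappa_0\equiv1$. For phases $j=0,1,\dots$ with $\eta_j:=2^{-j}$, until $T$ iterations are used:

1. Let $D_j$ minimize $\kappa_j(D)$ over the designs that $\eta_j$-resolve $\mathcal X_j$.
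2. If $T\min_x\kappa_j(x)\le\omega\kappa_j(D_j)$, play a minimizer of $\kappa_j$ until the end.
3. Otherwise sweep each element of $D_j$. Compute the posterior mean $\hat f$ and its profiles $\hat F_x$.
4. Set $U:=\max_{x\in\mathcal X_j}\hat F_x(\eta_j)$, and $L(x):=\hat F_x(-\eta_j)$ for $x\in\mathcal X_j$. Other decisions keep their old $L(x)$.
5. For all $x\in\mathcal X$, let $\kappa_{j+1}(x)$ be $U-L(x)$ clipped to $[0,1]$.
6. Set $\mathcal X_{j+1}:=\{x\in\mathcal X_j:\hat F_x(5\eta_j)\ge\max_{x'\in\mathcal X_j}\hat F_{x'}(-5\eta_j)\}$.

A price is a high-probability upper bound on the regret of a decision. Designs may use eliminated decisions, which can be much cheaper than surviving ones that lie near a jump.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *In the setting of Section 2, let $\mathcal X$ be finite and $G$ be $(h,\lambda)$-monotone. Then PE-BOCU satisfies*

$$\mathrm{BayesRegret}(T)\le C\,A\,\min\Big\{\Gamma\sqrt{bT},\ (b\Gamma)^{2/5}T^{3/5}\Big\},$$

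*where $C$ is an absolute constant.*

**Theorem 4.2.** *In the setting of Section 2, let $\mathcal X\subseteq[0,1]^m$ be compact, let the contexts be points of a Euclidean space, and let $G$ be $(h,\lambda)$-monotone. There is a finite subset of $\mathcal X$, chosen without data, on which PE-BOCU has the following regret against the supremum over all of $\mathcal X$:*

1. *$\tilde{\mathcal O}(\sqrt T)$ for the squared exponential kernel;*
2. *$\tilde{\mathcal O}(T^{(\nu+m)/(2\nu+m)})$ for the Matérn kernel with any $\nu>0$.*

*The constants depend on $G$ only through $(h,\lambda)$.*

Only one direction of the prior's randomness is needed.

**Corollary 4.3.** *Let $f=f_0+Sh$, where $f_0$ is any fixed function with $\|f_0\|_k\le B$ and $S$ is uniform on $[0,1]$. Theorems 4.1 and 4.2 remain true after two changes. Replace $\sqrt\beta$ by $\sqrt\beta+B+\|h\|_k$. Compute $\hat f$ using only the first observation of each context in each sweep of the current phase.*

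**Why the square root is attainable.** A safety margin $\eta$ costs $\mathcal O(\eta)$ per iteration on average, since the prior barely changes under a shift along $h$. Measuring the contenders directly to accuracy $\eta$ takes about $\gamma_T/\eta^2$ plays, each of which may lose a constant. Balancing these costs gives only $T^{2/3}$.

Now lower $f$ along $h$ and raise it back. The contenders at lower heights are safe for the true $f$, and those at nearby heights are cheap. From any starting height, contenders that are not already measured by their predecessors appear only $\mathcal O(\gamma_T)$ times. The true height is random, so cheap predecessors usually suffice.

**Necessity of assumptions.** The randomness of $f$ cannot be removed entirely. If one decision scores $1/2$ and another scores $\mathbb 1[y\ge0]$ with $y$ arbitrarily close to 0, the worst-case regret is linear. Theorem 5.2 shows that the square-root rate also needs a fixed objective.

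**Matérn kernels.** In the model of Corollary 4.3 the Matérn exponent is optimal. With $\mathcal X=[0,1]^m$, $n=1$, $h\equiv1$ and $G$ a clipped linear function, the problem contains ordinary BO on a ball of $\mathcal H_k$. Its minimax regret is $\Omega(T^{(\nu+m)/(2\nu+m)})$ (Scarlett et al., 2017). We do not claim optimality under the Matérn GP prior, where ordinary BO can be easier (Takeno & Iwazaki, 2026).

## 5 Lower Bounds

A kernel of rank $d$ has $\gamma_T\le\frac d2\ln(1+T/\sigma^2)$. The next result therefore matches both regimes of Theorem 4.1 up to logarithms. The regimes meet at $T=d^6$.

**Theorem 5.1.** *For all integers $9\le d\le T$ there is an instance with $n=1$, $\sigma=1$, $|\mathcal X|=\mathcal O(T^2)$, a kernel of rank at most $d$ with $\|1\|_k\le2$, and a monotone objective, on which every algorithm has*

$$\mathrm{BayesRegret}(T)=\Omega\Big(\min\{d\sqrt T,\ d^{2/5}T^{3/5}\}\big/\ln T\Big).$$

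Tay et al. (2024) let the parameters of the objective vary with $t$. Accordingly, consider a deterministic sequence $G_1,\dots,G_T$, with regret measured against the optimum of $G_t$ at iteration $t$.

**Theorem 5.2.** *Let $\mathcal X$ be finite and every $G_t$ be $(h,\lambda)$-monotone. With $\eta:=(b\Gamma/T)^{1/3}$ and a posterior sample $\tilde f_t$, the rule $x_t\in\arg\max_xG_t(x,\tilde{\mathbf f}_t(x)-\eta\mathbf h(x))$ has regret $\mathcal O(A(b\Gamma)^{1/3}T^{2/3})$.*

*Conversely, for $9\le d\le T$ there is an instance as in Theorem 5.1, but with time-varying monotone objectives, on which every algorithm has regret $\Omega(d^{1/3}T^{2/3}/\ln T)$.*

## 6 Conclusion

With finitely many contexts of positive probability and a prior that admits an upward shift, bounded monotone objectives can be optimized without any continuity. We determined their worst-case regret over kernels of a given rank, up to logarithms, for fixed and for time-varying objectives. Our bounds concern evaluations and not running time: Step 1 of Algorithm 1 is an integer program, and the subset in Theorem 4.2 is large. Efficient implementations and continuous context sets remain open.

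# A Proofs

## A.1 Proof of Proposition 3.1

Let $x^*$ be the largest $x$ with $f(x)\ge0$, or 0 if there is none. Define $\tilde x$ in the same way from $\tilde f_t$. Let $I:=[\frac12,1)$ and let $a_t$ be the probability that $x^*\in I$ given the past.

If $x^*\in I$, then $f(x^*)=0$ by continuity. Posterior variances are positive, so the conditional law of $x^*$ has no atom in $I$. Given the past, $x^*$ and $\tilde x$ are independent and identically distributed. With conditional probability $a_t^2/2$, therefore, both lie in $I$ and $\tilde x>x^*$. On that event $x_t=\tilde x$ scores 0 and $x^*$ scores at least $1/2$.

The expected regret of iteration $t$ is thus at least $\mathbb E[a_t^2]/4\ge\mathbb P(x^*\in I)^2/4$. Finally, $f(\frac12)>0>f(1)$ implies $x^*\in I$. □

## A.2 Proof of Theorem 4.1

Fix $\eta\in(0,1]$ and let $r_\eta:=\lceil\sigma^2\beta/\eta^2\rceil$. A design containing $r_\eta$ copies of $x$ resolves $x$. The empty design resolves nothing, since $\beta>1$. Also $\omega r_\eta\le b/\eta^2$.

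Call $x_1,\dots,x_l$ *independent* if no $x_i$ is $\eta$-resolved by the design with $r_\eta$ copies of each of $x_1,\dots,x_{i-1}$. Let $\ell_\eta(Q)$ be the greatest length of an independent sequence in $Q\subseteq\mathcal X$.

We compare the algorithm's designs with a quantity $C_\eta(f)$ that depends on $f$ alone. Let $\rho:=36\eta$ and define

$$\mathcal B(u):=\{x:F_x(u+12\eta)\ge M(u-12\eta)\},$$

$$\bar\kappa(x):=\min\Big(\{1\}\cup\big\{M(4\eta)-M(-a\rho-12\eta):a\in\{1,2,\dots\},\ x\in\mathcal B(-a\rho)\big\}\Big).$$

If $\rho\le1$, let $C_\eta(f)$ be the least $\bar\kappa(D)$ over designs that $\eta$-resolve $\mathcal B(0)$. If $\rho>1$, let it be the least size of a design that $\eta$-resolves $\mathcal X$.

Call phase $j$ *accurate* if $\|\hat{\mathbf f}(x)-\mathbf f(x)\|_\infty\le\eta_j$ on $\mathcal X_j$. We let any phase that starts within the horizon run to its end, which can only add regret. At most $T$ phases start. By Lemma A.2, iterations that follow an inaccurate phase contribute at most 1 to the expected regret.

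Suppose phase $j$ starts after accurate phases. Condition on $f$ and the past. By Lemma A.3(i) and Step 2, the expected regret of the phase is at most

$$\min\{\omega\kappa_j(D_j),\ T\min_x\kappa_j(x)\}.$$

Lemmas A.3 and A.1 bound the expectation of this contribution by $\min\{\omega\,\mathbb E\,C_{\eta_j}(f),\,8AT\eta_j\}$. For $j=0$ the second bound holds because $\kappa_0\equiv1$. Lemmas A.4 and A.1 now give, for any partitions $\mathcal Q_j$ of $\mathcal X$,

$$\mathrm{BayesRegret}(T)\le1+216A\sum_{j\ge0}\min\Bigg\{T\eta_j,\ b\sum_{Q\in\mathcal Q_j}\min\bigg\{\frac{\ell_{\eta_j}(Q)^2}{\eta_j},\frac{\ell_{\eta_j}(Q)}{\eta_j^{3/2}}\bigg\}\Bigg\}.\tag{3}$$

If $b\Gamma>T$, both expressions in the theorem exceed $T$ and there is nothing to prove. Otherwise take the trivial partitions, and let $\eta_*$ be either $\Gamma\sqrt{b/T}$ or $(b\Gamma/T)^{2/5}$. Both are at least $\sqrt{b\Gamma/T}$.

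For $\eta_j\ge\eta_*$ we then have $r_{\eta_j}\Gamma\le T$, so $\ell_{\eta_j}(\mathcal X)<\Gamma$ by Lemma A.5. These terms of Equation 3 sum to $\mathcal O(b\Gamma^2/\eta_*)$ and also to $\mathcal O(b\Gamma/\eta_*^{3/2})$. For each choice of $\eta_*$, one of these is $\mathcal O(T\eta_*)$. The terms with $\eta_j<\eta_*$ sum to at most $2T\eta_*$. Hence the regret is $\mathcal O(AT\eta_*)$ for both choices. □

## A.3 Proof of Lemma A.1

**Lemma A.1.** *If $\Psi\ge0$ is measurable and $\int_0^1\Psi(f+uh)\,du\le a$ for every function $f$, then $\mathbb E\,\Psi(f)\le(1+\|h\|_k)a$. In particular, $\mathbb E[M(s)-M(-s)]\le2As$ for all $s\ge0$.*

*Proof.* Since $h\in\mathcal H_k$, we can write $f=f_\perp+Sh$, with $S\sim\mathcal N(0,\|h\|_k^{-2})$ independent of $f_\perp$. The density $\varphi$ of $S$ satisfies

$$\sum_{i\in\mathbb Z}\ \sup_{[i,i+1]}\varphi\le1+2\varphi(0)\le1+\|h\|_k.$$

Condition on $f_\perp$ and apply the hypothesis to each $f_\perp+ih$. This proves the first claim.

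Replacing $f$ by $f+uh$ turns $F_x(s)$ into $F_x(s+u)-\lambda u$, and likewise for $M$. The second claim therefore follows from

$$\int_0^1\big(M(u+s)-M(u-s)\big)\,du=\int_{-s}^s\big(M(1+u)-M(u)\big)\,du\le2s(1+\lambda).\qquad\square$$

## A.4 Proof of Lemma A.2

**Lemma A.2.** *With probability at least $1-1/T$, every phase $j<T$ that reaches Step 3 is accurate.*

*Proof.* Condition on all data at the end of phase $j$. For $x\in\mathcal X_j$, the error $f(x,c)-\hat f(x,c)$ is centered Gaussian with variance at most $\sigma_{D_j}^2(x,c)\le\eta_j^2/\beta$. Its absolute value exceeds $\eta_j$ with probability at most $e^{-\beta/2}=1/(n|\mathcal X|T^2)$. Take a union bound over $x$, $c$ and $j$. □

## A.5 Proof of Lemma A.3

**Lemma A.3.** *If phase $j$ starts and all earlier phases are accurate, then*

*(i) $M(0)-g(x)\le\kappa_j(x)$ for all $x$;*

*(ii) $\min_x\kappa_j(x)\le M(4\eta_j)-M(-4\eta_j)$ if $j\ge1$;*

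*(iii) $\kappa_j(D_j)\le C_{\eta_j}(f)$.*

*Proof.* The case $j=0$ is immediate, so let $j\ge1$. Put $\mathcal G(w):=\{x:F_x(w)\ge M(-w)\}$ for $w\ge0$. These sets increase with $w$, and $\mathcal G(w)$ contains every maximizer of $F_x(-w)$. We claim that

$$\mathcal G(8\eta_i)\subseteq\mathcal X_i\quad(0\le i\le j),\qquad\mathcal X_i\subseteq\mathcal G(12\eta_i)\quad(1\le i\le j).\tag{4}$$

The first inclusion is trivial for $i=0$. Assume it for some $i<j$. For $x\in\mathcal G(4\eta_i)$ and $x'\in\mathcal X_i$, Equation 2 gives

$$\hat F_x(5\eta_i)\ge F_x(4\eta_i)\ge M(-4\eta_i)\ge\hat F_{x'}(-5\eta_i),$$

so $x\in\mathcal X_{i+1}$. Conversely, let $x\in\mathcal X_{i+1}$ and let $x'$ maximize $F_{x'}(-6\eta_i)$. Then $x'\in\mathcal X_i$, and

$$F_x(6\eta_i)\ge\hat F_x(5\eta_i)\ge\hat F_{x'}(-5\eta_i)\ge M(-6\eta_i).$$

This proves Equation 4.

Write $\eta=\eta_j$, and let $i(x)$ be the largest $i<j$ with $x\in\mathcal X_i$. An optimal decision lies in $\mathcal G(0)\subseteq\mathcal X_{j-1}$. By Equation 2, the values that define $\kappa_j$ satisfy

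$$M(0)\le U\le M(4\eta),\qquad F_x(-2\eta_{i(x)})\le L(x)\le g(x).\tag{5}$$

This gives (i). A maximizer of $F_x(-4\eta)$ has $i(x)=j-1$ and hence $L(x)\ge M(-4\eta)$, which gives (ii).

Part (iii) is clear if $\rho>1$, because prices are at most 1. Otherwise, since $\mathcal X_j\subseteq\mathcal G(12\eta)=\mathcal B(0)$, it suffices to show $\kappa_j\le\bar\kappa$.

Let $x\in\mathcal B(-w)$ with $w\ge36\eta$. Then $x\in\mathcal G(w+12\eta)$. We claim $4\eta_{i(x)}\le w+12\eta$. This is clear if $i(x)=j-1$. If $i(x)<j-1$, it holds because $x\notin\mathcal X_{i(x)+1}\supseteq\mathcal G(4\eta_{i(x)})$. Hence

$$2\eta_{i(x)}\le(w+12\eta)/2\le w-12\eta.$$

By Equation 5, $L(x)\ge F_x(-w+12\eta)\ge M(-w-12\eta)$. Therefore $\kappa_j(x)\le M(4\eta)-M(-w-12\eta)$, as required. □

## A.6 Proof of Lemma A.4

**Lemma A.4.** *For every function $f$, every $\eta\in(0,1]$ and every partition $\mathcal Q$ of $\mathcal X$,*

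$$\int_0^1C_\eta(f+uh)\,du\le216(1+\lambda)\,r_\eta\sum_{Q\in\mathcal Q}\min\big\{\ell_\eta(Q)^2\eta,\ \ell_\eta(Q)\sqrt\eta\big\}.$$

*Proof.* A union of designs resolves everything that one of them resolves. So we can treat each cell $Q$ separately and add the costs. Write $r=r_\eta$ and $\ell=\ell_\eta(Q)\ge1$.

To *scan* a list of decisions in $Q$, start from the empty design and add $r$ copies of each decision that is unresolved when it is reached. The added decisions form an independent sequence. A scan therefore makes at most $\ell$ additions, and it resolves everything it has passed. If $\rho>1$, scanning all of $Q$ costs at most $r\ell$, which proves the bound.

Let $\rho\le1$ and $N:=\lceil1/\rho\rceil\le2/\rho$. Fix $\theta\in[0,\rho)$ and set

$$u_i:=\theta+i\rho,\qquad B_i:=\mathcal B(u_i)\cap Q,\qquad\Delta_i:=M(u_{i+1}-12\eta)-M(u_i-12\eta).$$

Then $\Delta_i\ge0$ and $\sum_{i=0}^{N-1}\Delta_i\le V:=2(1+\lambda)$.

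For the function $f+u_ih$, the part of the target set inside $Q$ is $B_i$. Its price $\bar\kappa$ for a decision in $B_a$ with $a<i$ is at most

$$M(u_i+4\eta)-M(u_a-12\eta)\le\Delta_a+\dots+\Delta_i.\tag{6}$$

Let $\chi_i$ be the least cost of resolving $B_i$ at the prices of $f+u_ih$. We bound $\sum_{i<N}\chi_i$ in two ways. Empty blocks have $\chi_i=0$ and are ignored. For $a\le i$, say that $i$ is *new from $a$* if the scan of $B_a,B_{a+1},\dots,B_{N-1}$ makes an addition while passing $B_i$. At most $\ell$ indices are new from any given $a$, and $i$ is always new from $i$.

*First bound.* The indices that are new from 0 have $\chi_i\le r\ell$, so together they contribute at most $r\ell^2$.

For any other $i$, let $a(i)<i$ be the largest $a$ from which $i$ is not new. The scan of $B_{a(i)},\dots,B_{i-1}$ resolves $B_i$. By Equation 6,

$$\chi_i\le r\ell\sum_{a=a(i)}^{i}\Delta_a.$$

If $\Delta_a$ appears in this sum, then either $i=a$, or $a(i)<a+1\le i$ and so $i$ is new from $a+1$. Each $\Delta_a$ thus appears for at most $\ell+1$ indices $i$. Hence

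$$\sum_i\chi_i\le r\ell^2+r\ell(\ell+1)V\le3r\ell^2V.$$

*Second bound.* Let $K:=\lceil\sqrt N\rceil$. Split the indices into at most $K$ intervals of length at most $K$. For $i$ in an interval $J$, scan from the start of $J$ through $B_i$. By Equation 6, each copy added before $B_i$ costs at most $\sum_{a\in J}\Delta_a$. Each copy added at $B_i$ costs at most 1. All indices in $J$ use the same scan, so

$$\sum_{i\in J}\chi_i\le Kr\ell\sum_{a\in J}\Delta_a+r\ell.$$

Summing over intervals gives $\sum_i\chi_i\le2Kr\ell V\le4\sqrt{2/\rho}\;r\ell V$.

As $\theta$ ranges over $[0,\rho)$, the points $u_0,\dots,u_{N-1}$ cover $[0,1)$. Integrating over $\theta$ multiplies the two bounds by $\rho=36\eta$. This gives $216(1+\lambda)r\ell^2\eta$ and at most $68(1+\lambda)r\ell\sqrt\eta$. □

## A.7 Proof of Lemma A.5

**Lemma A.5.** *For an independent sequence $x_1,\dots,x_l$ there are contexts $c_i$ such that the kernel matrix $\mathbf K$ of the points $(x_i,c_i)$ satisfies*

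$$\ln\det(\mathbf I+r_\eta\sigma^{-2}\mathbf K)\ge l\ln2.\tag{7}$$

*Consequently, $r_\eta\Gamma\le T$ implies $\ell_\eta(\mathcal X)<\Gamma$.*

*Proof.* Choose $c_i$ at which $x_i$ is unresolved. Let $v_i$ be the variance at $(x_i,c_i)$ given $r_\eta$ observations at each earlier pair. Discarding observations only raises variances, so $v_i>\eta^2/\beta\ge\sigma^2/r_\eta$. The determinant equals $\prod_i(1+r_\eta\sigma^{-2}v_i)\ge2^l$.

The left side of Equation 7 is twice the information gain of $r_\eta l$ observations. If $r_\eta\Gamma\le T$, an independent sequence of length $\Gamma$ would give $\gamma_T\ge\frac12\Gamma\ln2>\Gamma/3$. This contradicts the definition of $\Gamma$. □

## A.8 Proof of Theorem 4.2

*Choice of the finite subset.* Let $\alpha:=\min\{\nu,1\}/2$, with $\alpha=1/2$ for the squared exponential kernel. Let $s:=2/T$ and $\psi:=f-sh$. By Kolmogorov's continuity theorem, the $\alpha$-Hölder norms of the functions $f(\cdot,c)$, including the supremum norm, have finite mean. Elements of $\mathcal H_k$ are also $\alpha$-Hölder. By Markov's inequality, all $\psi(\cdot,c)$ have norm at most $T$ with probability $1-\mathcal O(1/T)$.

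Partition $\mathcal X$ into $T^{\mathcal O(1)}$ cells of diameter at most $T^{-2/\alpha}$. For each cell and each $\mathbf y\in T^{-1}\mathbb Z^n\cap[-T,T]^n$, select a decision that maximizes $G(\cdot,\mathbf y)$ over the cell to within $1/T$. The selected decisions form a set $\mathcal X'$ with $\ln|\mathcal X'|=\mathcal O(\ln T)$.

Work on the event above and take any $x\in\mathcal X$. Let $\mathbf y$ be a grid point within $1/T$ of $\boldsymbol\psi(x)$, and let $x'$ be the decision selected for $\mathbf y$ in the cell of $x$. Both $\boldsymbol\psi(x)$ and $\boldsymbol\psi(x')$ are within $s$ of $\mathbf y$. Two applications of Equation 1 give

$$g(x')\ge G(x',\mathbf y)-\lambda s\ge G(x,\mathbf y)-\lambda s-1/T\ge F_x(-2s)-1/T.$$

Thus $\max_{\mathcal X'}g\ge M(-4/T)-1/T$. Lemma A.1 does not require a finite decision set, so restricting to $\mathcal X'$ costs $\mathcal O(1)$ in total expected regret.

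*Squared exponential kernel.* Here $\gamma_T$ is polylogarithmic in $T$ (Srinivas et al., 2010, Theorem 5). Apply Theorem 4.1 on $\mathcal X'$.

*Matérn kernel.* The spectral measure $\mu$ satisfies $\mu(|\xi|>R)=\mathcal O(R^{-2\nu})$. The features $\phi(z):=e^{\mathrm i\xi\cdot z}$ in $L^2(\mu)$, regarded as a real Hilbert space, have inner products $k(z,z')$.

Let $Q\subseteq\mathcal X'$ have diameter at most $a$, and fix $x_0\in Q$. Approximate $\phi(x,c)$ by 0 where $|\xi|>1/a$. Elsewhere use its Taylor polynomial in $x-x_0$ of degree $\lfloor\nu\rfloor$. For $x\in Q$ and $c\in\mathcal C$, the approximations lie in a subspace $\mathcal V$ of dimension at most $n\binom{m+\lfloor\nu\rfloor}{m}$. The squared error is at most

$$\int\min\{1,(a|\xi|)^{2\lfloor\nu\rfloor+2}\}\,d\mu\le C'a^{2\nu},$$

because $\lfloor\nu\rfloor+1>\nu$.

Choose $a$ so that $C'a^{2\nu}=\sigma^2/(4r_\eta)$. Take an independent sequence of length $l$ in $Q$, and project its features on $\mathcal V$ and $\mathcal V^\perp$. This writes the matrix in Equation 7 as $\mathbf K_1+\mathbf K_2$, where $\mathbf K_1$ has rank at most $\dim\mathcal V$ and trace at most $l$, and $\operatorname{tr}\mathbf K_2\le l\sigma^2/(4r_\eta)$. Positive semidefinite matrices satisfy $\ln\det(\mathbf I+\mathbf P+\mathbf P')\le\ln\det(\mathbf I+\mathbf P)+\operatorname{tr}\mathbf P'$. Therefore

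$$l\ln2\le\dim\mathcal V\cdot\ln(1+r_\eta l/\sigma^2)+l/4,$$

and so $\ell_\eta(Q)=\mathcal O(\ln(2r_\eta))$.

The set $\mathcal X'$ can be partitioned into $\mathcal O(r_\eta^{m/(2\nu)})$ such cells. Let $\eta_*:=T^{-\nu/(2\nu+m)}$. In Equation 3, the terms with $\eta_j\ge\eta_*$ sum to $\tilde{\mathcal O}(\eta_*^{-1-m/\nu})=\tilde{\mathcal O}(T\eta_*)$. The others sum to at most $2T\eta_*$. □

## A.9 Proof of Corollary 4.3

The GP assumption was used in Lemma A.1, in Lemma A.2, and for the Hölder bound in Section A.8. Lemma A.1 is immediate for uniform $S$. The Hölder bound holds because $\|f\|_k\le B+\|h\|_k$.

For Lemma A.2 we follow Vakili et al. (2021). Condition on $f$ and on the data before phase $j$. The retained observations are then taken at fixed inputs $z_i$, with independent Gaussian noise. Let $\mathbf a$ be the vector of regression weights at $z$. Direct expansion gives

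$$\sigma_{D_j}^2(z)=\Big\|k(z,\cdot)-\sum_ia_ik(z_i,\cdot)\Big\|_k^2+\sigma^2\|\mathbf a\|_2^2.$$

The bias of $\hat f(z)$ is thus at most $(B+\|h\|_k)\sigma_{D_j}(z)$. Its noise is Gaussian with standard deviation at most $\sigma_{D_j}(z)$. The same union bound applies with the enlarged $\beta$. □

## A.10 Proof of Theorem 5.1

*The instance.* Take an odd prime $p$ and integers $q\ge1$ and $N\ge p^2$. In this section and in the lower bound of the next, put

$$\rho:=1/N,\qquad\Lambda:=\sqrt{2\ln(8Nq)},\qquad\eta:=\rho/(4\Lambda).$$

For each level $i\in\{0,\dots,N-1\}$, define a unit vector $\phi_i\in\mathbb C^p\cong\mathbb R^{2p}$ by

$$\phi_i(t):=p^{-1/2}\exp\big(2\pi\sqrt{-1}\,(\lfloor i/p\rfloor t^2+it)/p\big),\qquad t=0,\dots,p-1.$$

Call $\lfloor i/p\rfloor$ the group of $i$. Vectors in one group are orthogonal. If two groups differ modulo $p$, their vectors satisfy $\langle\phi_i,\phi_{i'}\rangle^2\le1/p$, because a quadratic Gauss sum has modulus $\sqrt p$. These are the mutually unbiased bases of Wootters & Fields (1989).

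Decisions are pairs $(i,j)$ with column $j\in\{1,\dots,q\}$. Let $W\sim\mathcal N(0,1-\eta^2)$ and $\theta_j\sim\mathcal N(0,\mathbf I_{2p})$ be independent, and set

$$f(i,j):=W+\eta\langle\phi_i,\theta_j\rangle,\qquad G((i,j),y):=\tfrac{1+i\rho}2\,\mathbb 1[y\ge i\rho].$$

The kernel has unit diagonal and rank at most $2pq+1$, and $\|1\|_k\le(1-\eta^2)^{-1/2}\le2$.

*Step 1: one level is often undecided.* Let $\bar\Phi$ be the standard normal upper tail, and let $I:=\{z:\frac1{4q}\le\bar\Phi(z)\le\frac1{2q}\}\subset[0,\Lambda]$. The derivative of $-\ln\bar\Phi$ at $z\ge0$ is at most $z+1$, so $|I|\ge1/(3\Lambda)$.

Call $W$ *critical* if $W=i\rho-\eta z$ for some $z\in I$ and some level with $i\bmod p\ge p/2$. There are at least $N/6$ such levels. They give disjoint intervals inside $[0,1]$, where the density of $W$ exceeds $1/5$. So $W$ is critical with probability at least $1/(360\Lambda^2)$.

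Fix a critical $W$, with its $i$ and $z$. Write $\theta_j=Z_j\phi_i+\theta_j^\perp$. The $Z_j$ are independent standard normals, independent of the orthogonal parts. By a union bound, with probability at least $7/8$ we have $|\langle\phi_{i'},\theta_j^\perp\rangle|\le\Lambda$ for all $i'$ and $j$. Fix such orthogonal parts.

If all $|Z_j|\le\Lambda$, every value of $f$ is within $3\eta\Lambda<\rho$ of $i\rho$. Then all levels below $i$ meet their thresholds and all levels above $i$ fail. The decision $(i,j)$ meets its threshold exactly when $Z_j\ge z$.

*Step 2: hypotheses.* Draw $Z^0$ with independent standard normal coordinates conditioned on $[-\Lambda,z)$. Obtain $Z^j$ by redrawing coordinate $j$ conditioned on $[z,\Lambda]$. These are the conditional laws of $Z$ on $q+1$ disjoint events. Since $\bar\Phi(\Lambda)\le1/(8q)$, the first event has probability at least $3/8$ and each other has probability at least $3/(64q)$.

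Let $R_j$ be the algorithm's expected regret at $Z^j$. The conditional Bayesian regret is at least $\frac3{64}\mathbb E[R_0+\frac1q\sum_{j\ge1}R_j]$. We show that for every realization of $Z^0,\dots,Z^q$,

$$R_0+\frac1q\sum_{j=1}^qR_j\ge\min\Big\{qp^2N,\ \frac T{16eN}\Big\}.\tag{8}$$

*Step 3: information costs regret.* At $Z^0$, a play at level $i'$ loses $\delta_{i'}=(i-1-i')\rho/2$ if $i'<i$, and $\delta_{i'}\ge1/2$ if $i'\ge i$. We claim

$$\langle\phi_i,\phi_{i'}\rangle^2\le4N\delta_{i'}/p^2.\tag{9}$$

For $i'\ge i$ this follows from $N\ge p^2$. For $i'<i$ the right side is $2(i-1-i')/p^2$, and there are three cases.

- In the same group, the left side is 0.
- In a group that differs modulo $p$, it is at most $1/p$, while $i-1-i'\ge i\bmod p\ge p/2$.
- In any other group, it is at most 1, while $i-1-i'\ge p^2-p\ge p^2/2$.

Let $\mathbb P_j$ be the law of the observations and decisions at $Z^j$. Let $R_{0,j}$ be the part of $R_0$ incurred in column $j$. Passing from $Z^0$ to $Z^j$ changes only that column, and changes $f(i',j)$ by at most $\frac\rho2|\langle\phi_i,\phi_{i'}\rangle|$. The chain rule for relative entropy and Equation 9 give

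$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\rho^2}8\cdot\frac{4N}{p^2}R_{0,j}=\frac{R_{0,j}}{2p^2N}.$$

*Step 4: testing.* Equation 8 is immediate if $R_0>qp^2N$. Otherwise the divergence is at most 1 for at least half of the columns. Let $E$ be the event that level $i$ is played more than $T/2$ times. Then $R_0\ge\frac T4\mathbb P_0(E)$ and $R_j\ge\frac{\rho T}4\mathbb P_j(E^c)$.

The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_j(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_j)}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). So $R_0+R_j\ge\rho T/(8e)$ for those columns. Averaging over $j$ proves Equation 8. Hence

$$\mathrm{BayesRegret}(T)=\Omega\big(\Lambda^{-2}\min\{qp^2N,\ T/N\}\big).$$

*Step 5: parameters.* Let $p$ be the largest prime not exceeding $\min\{(d-1)/2,\ 3(T/d)^{1/5}\}$. By Bertrand's postulate, $p\asymp\min\{d,(T/d)^{1/5}\}$. Set

$$q:=\lfloor(d-1)/(2p)\rfloor,\qquad N:=\max\big\{p^2,\big\lceil\sqrt{T/(dp)}\,\big\rceil\big\}.$$

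Then $2pq+1\le d$ and $pq\asymp d$. Since $p^5\le243\,T/d$, we have $N\asymp\sqrt{T/(dp)}$. Therefore

$$\min\{qp^2N,\ T/N\}\asymp\sqrt{dpT}\asymp\min\{d\sqrt T,\ d^{2/5}T^{3/5}\}.$$

Finally, $|\mathcal X|=Nq=\mathcal O(T^2)$ and $\Lambda^2=\mathcal O(\ln T)$. □

## A.11 Proof of Theorem 5.2

*Upper bound.* Let $M_t$ and $\tilde M_t$ be the optimal profiles of $f$ and $\tilde f_t$ under $G_t$. As in Russo & Van Roy (2014), we use that these two functions have the same law. By Lemma A.1,

$$\mathbb E\,M_t(0)\le\mathbb E\,\tilde M_t(-\eta)+2A\eta.$$

The decision $x_t$ attains $\tilde M_t(-\eta)$. By Equation 2,

$$\tilde M_t(-\eta)-G_t(x_t,\mathbf f(x_t))\le\mathbb 1\big[\|\tilde{\mathbf f}_t(x_t)-\mathbf f(x_t)\|_\infty>\eta\big].$$

Let $\sigma_{t-1}^2$ be the posterior variance. With probability at least $1-T^{-2}$, we have $|\tilde f_t-f|\le\sqrt{2\beta}\,\sigma_{t-1}$ at every input. The indicator therefore has mean at most

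$$T^{-2}+\frac{2\beta}{\eta^2}\,\mathbb E\max_c\sigma_{t-1}^2(x_t,c)\le T^{-2}+\frac{2\beta}{\eta^2p_{\min}}\,\mathbb E\,\sigma_{t-1}^2(x_t,c_t).$$

By Srinivas et al. (2010, Lemmas 5.3 and 5.4), $\sum_t\sigma_{t-1}^2(x_t,c_t)\le2\gamma_T/\ln(1+\sigma^{-2})\le2(1+\sigma^2)\gamma_T$. The regret is thus at most $2AT\eta+1+4b\Gamma/\eta^2$. Substituting $\eta$ gives the claim.

*Lower bound.* Let $q:=d-2$ and $N:=\max\{9,\lceil(T/d)^{1/3}\rceil\}$, and define $\rho,\Lambda,\eta,W$ as in Section A.10. Decision 0 always scores $1/2$, and $f(0)$ is an independent standard normal. For $j=1,\dots,q$, let $f(j):=W+\eta Z_j$ with independent standard normals $Z_j$.

Split the horizon into $N$ epochs of length at least $\lfloor T/N\rfloor$. Give them the thresholds $(N-1)\rho,\dots,\rho,0$, in that order. A decision $j\ge1$ scores 1 if $f(j)$ meets the current threshold, and 0 otherwise.

As in Step 1, with probability $\Omega(\Lambda^{-2})$ we have $W=i\rho-\eta z$ for some $i\in\{1,\dots,N-1\}$ and $z\in I$. Fix such a $W$, and count regret and observations only up to the end of the epoch with threshold $i\rho$. Define $Z^0,\dots,Z^q$ as in Step 2.

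At $Z^0$, every counted play of $j\ge1$ loses $1/2$. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\rho^2R_{0,j}/4$. Either $R_0>2qN^2$, or this divergence is at most 1 for at least half of the $j$.

Let $E$ be the event that decision 0 fills less than half of the last counted epoch. The loss is at least $\lfloor T/N\rfloor/4$ on $E$ at $Z^0$, and also on $E^c$ at $Z^j$. As in Step 4, $R_0+R_j\ge\lfloor T/N\rfloor/(8e)$ for those $j$. The Bayesian regret is therefore

$$\Omega\big(\Lambda^{-2}\min\{qN^2,\ T/N\}\big)=\Omega\big(d^{1/3}T^{2/3}/\ln T\big).\qquad\square$$
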